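\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Optimal recovery guarantees for sparse polynomials from undersampled dependent data with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

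\begin{abstract}
Identifying a nonlinear model from a time series often means selecting $s$ terms out of $r$ candidates with far fewer than $r$ samples, some of which are corrupted. Ho, Schaeffer, Tran, and Ward derived the null space property for this problem from a scalar concentration inequality when there are more samples than candidates, and asked about the undersampled case. We settle that case, assuming nothing about the dependence beyond scalar concentration. If the dictionary has well-conditioned second moments, an effective sample size of order $s\log s\,\log(r/s)$ suffices, and order $m/s$ of the $m$ inputs may be corrupted adversarially. Under a small-ball condition, these bounds become $s\log(r/s)$ and $m/\sqrt{s}$. All four orders are optimal. The first sample size matches the recent restricted isometry bound for randomly subsampled flat unitary matrices, but it cannot be reached through restricted isometries: we construct dependent data that satisfy Bernstein's inequality and need order $s\log^2 s\,\log r$ samples for that property. The results apply to $\alpha$-mixing data, $\mathcal{C}$-mixing dynamical systems, and Markov chains.
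\end{abstract}

\maketitle

\section{Introduction}

Sparse regression over a large dictionary of monomials is a standard way to extract governing equations from measurements \cite{BPK,STW}. The number $r$ of monomials grows quickly with the dimension, while the number $s$ of active terms is usually small. One therefore hopes that the required number $m$ of samples is governed by $s$. Two features of the data make this hard to prove. The samples often lie along one trajectory, so they are dependent. Moreover, errors in the recorded states alter the sampling matrix itself.

For independent samples, the theory is well developed. After the work in \cite{RV,Bou}, the authors of \cite{HR} proved the restricted isometry property for order $s\log^2 s\,\log r$ random rows of a bounded unitary matrix. This bound was extended to bounded Riesz systems in \cite{BDJR}. Recently, Burstein, Iosevich, and Krause \cite{BIK} lowered it to $s\log(2s)\log(2er/s)$ for unitary matrices with entries of equal modulus, which matches the lower bound of \cite{BLLMR} for Hadamard matrices. Under small-ball and moment conditions, order $s\log(er/s)$ independent rows give the null space property, even when the restricted isometry property fails \cite{LM,DLR}. When $k$ of the outputs are corrupted, uniform recovery from bounded orthonormal systems was proved in \cite{ABJN} under the additional condition $m\gtrsim sk$. For Gaussian rows, a constant fraction of the outputs may be corrupted \cite{KP}. In both of these works the inputs are exact.

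Less is known for dependent data. In \cite{TW}, three-dimensional chaotic systems are recovered from long trajectories with outliers. In \cite{KKS}, sparse circle maps are identified from a number of samples that is nearly linear in the sparsity. The closest work to ours is that of Ho, Schaeffer, Tran, and Ward \cite{HSTW}. They describe the dependence only through a concentration inequality for averages of a single function. Their main theorem \cite[Theorem 3.4]{HSTW} gives the null space property of the augmented matrix $[Id_m,\Phi]$, with corrupted inputs, once the exponent in that inequality is of order $r\log m$. Their argument shows that the dictionary matrix $\Phi$ has full column rank, so it needs $m\ge r$. The case $m<r$ is left open in their conclusion.

In this work, we replace $r\log m$ by the optimal function of the sparsity. Let $m_e$ be the effective sample size in the concentration inequality (Definition \ref{def:conc}). For example, $m_e$ is proportional to $m$ for a Markov chain with a spectral gap. Our main result, Theorem \ref{thm:nsp}, gives the stable null space property in the following regimes, up to constants.
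\begin{center}
\begin{tabular}{|l||c|c|}\hline
assumption on the distribution & required $m_e$ & number of outliers\\ \hline
well-conditioned second moments & $s\log(es)\log(er/s)$ & $m/s$\\ \hline
small-ball condition & $s\log(er/s)$ & $m/\sqrt s$\\ \hline
non-degeneracy only, with the constant $D_0$ of \cite{HSTW} & $D_0^{-2}\log(er)$ & $D_0m$\\ \hline
\end{tabular}
\end{center}
The entries in the first two rows are optimal. The last row is the setting of \cite{HSTW}, where sub-Gaussian concentration leads to the requirement $m_e\gtrsim D_0^{-2}r$. We also prove that under scalar concentration the restricted isometry property can require order $s\log^2s\,\log r$ samples (Theorem \ref{thm:norip}). Thus the logarithm that was removed from \cite{HR} in \cite{BIK} returns for dependent data, but sparse recovery does not have to pay for it.

The proof uses several known tools. These are the decomposition into dyadic level sets from \cite{Bou,HR}, Maurey's random sparsification \cite{Pis}, multiplicative weights with a relative entropy potential \cite{AHK}, and the PAC-Bayesian change of measure \cite{Cat}, which was applied to restricted eigenvalues in \cite{Oli}. Entropic descent already serves to save a logarithm in \cite{BIK}, and we claim no priority for that device. The difficulty here is that scalar concentration applies only to test functions chosen before the sample is seen, while an approximation that is accurate for the underlying distribution need not be accurate at the sample points. We resolve this by multiplying two approximations. The first locates a level set with respect to the distribution. The second checks, inside that set, that the polynomial is large at the sample points, and it only has to be correct with constant probability.

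Section 2 describes the model. Section 3 contains the main theorem, its proof, and the resulting recovery guarantees. Section 4 computes the effective sample size for four classes of data. Section 5 proves the lower bounds, and Section 6 lists the remaining questions.

\section{Problem Statement}

Let $f(\bx)=\sum_{|\alpha|\le p}c^\alpha\bx^\alpha$ be an unknown polynomial on $\R^d$, where $p\geq 1$. Its coefficient vector is $\mathbf c\in\R^r$ with $r=\binom{p+d}{d}$. As in \cite{HSTW}, the observations are
\[
\mathbf u^{(i)}=\bx^{(i)}+\pmb\theta^{(i)},\qquad y^{(i)}=f(\bx^{(i)})+\varepsilon^{(i)},\qquad i=1,\dots,m.
\]
The clean inputs $\bx^{(i)}$ are random points of $\X=[-B_\X,B_\X]^d$, and $\pmb\varepsilon$ is an arbitrary noise vector. We call the corruption \emph{admissible} if $\|\pmb\theta^{(i)}\|_\infty\le B_\Theta$ for all $i$ and $\pmb\theta^{(i)}\ne0$ for at most $k$ indices. It may depend on $f$ and on the whole clean sample.

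Let $\Phi_X$ and $\Phi_U$ be the $m\times r$ matrices with entries $(\bx^{(i)})^\alpha$ and $(\mathbf u^{(i)})^\alpha$. Their entries are bounded, respectively, by
\[
K=\max\{1,B_\X\}^p\qquad\text{and}\qquad M=\max\{1,B_\X+B_\Theta\}^p .
\]
The residual $\mathbf e=\mathbf y-\Phi_U\mathbf c$ agrees with $\pmb\varepsilon$ away from the corrupted indices. We estimate $(\mathbf c,\mathbf e)$ by the linear program
\begin{equation}\label{eqn:lp}
\min_{\mathbf c',\mathbf e'}\ \|\mathbf c'\|_1+\lambda\|\mathbf e'\|_1\quad\text{subject to}\quad \mathbf y=\Phi_U\mathbf c'+\mathbf e' .
\end{equation}

Throughout, $\mu$ is a probability measure on $\X$. In all our examples it is the common law of the $\bx^{(i)}$. We write
\[
\mu g=\int g\,d\mu,\qquad \mu_mg=\frac1m\sum_{i=1}^mg(\bx^{(i)}),\qquad h_v(\bx)=\frac1K\sum_{|\alpha|\le p}v^\alpha\bx^\alpha\quad(v\in\R^r).
\]
Lipschitz constants refer to the norm $\|\cdot\|_\infty$ on $\X$. If $\|v\|_1\le1$, then $|h_v|\le1$ on $\X$ and $h_v$ is $p$-Lipschitz. Relative entropy is denoted by $\KL$.

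\section{Reconstruction Guarantee Analysis}

We begin with the deterministic condition that makes \eqref{eqn:lp} succeed, and then show that dependent data satisfy it.

\subsection{Background from Compressive Sensing}

The following version of the stable null space property has separate sparsity levels for the coefficients and the outliers; compare \cite{ABJN}.

\begin{definition}\label{def:nsp}
Let $0<\rho<1$ and $\bar\rho=\rho/(1+\rho)$. The matrix $[Id_m,\Phi]$ has the \emph{stable null space property of order $(s,k)$ with weight $\lambda$ and constant $\rho$} if
\begin{equation}\label{eqn:nsp}
\|v_S\|_1+\lambda\|(\Phi v)_W\|_1\le\bar\rho\,\big(\|v\|_1+\lambda\|\Phi v\|_1\big)
\end{equation}
for all $v\in\R^r$ and all $S\subset[r]$, $W\subset[m]$ with $|S|\le s$ and $|W|\le k$.
\end{definition}

For $\lambda=1$ and $s=r$, this implies the usual stable null space property of order $k$, which is the one studied in \cite{HSTW}. Let $\sigma_s(\cdot)$ be the $\ell_1$-distance to the set of $s$-sparse vectors. The next fact is standard \cite[Chapter 4]{FR}.

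\begin{proposition}\label{prop:cs}
If $[Id_m,\Phi_U]$ satisfies Definition \ref{def:nsp} and $\mathbf y=\Phi_U\mathbf c+\mathbf e$, then every solution $(\mathbf c^\#,\mathbf e^\#)$ of \eqref{eqn:lp} obeys
\[
\|\mathbf c-\mathbf c^\#\|_1+\lambda\|\mathbf e-\mathbf e^\#\|_1\le\frac{2(1+\rho)}{1-\rho}\big(\sigma_s(\mathbf c)+\lambda\sigma_k(\mathbf e)\big).
\]
\end{proposition}

\begin{proof}
Put $v=\mathbf c^\#-\mathbf c$, $z=(\mathbf c,\lambda\mathbf e)$, and $w=(v,-\lambda\Phi_Uv)$. Let $I$ index the $s$ largest entries of $\mathbf c$ and the $k$ largest entries of $\mathbf e$ in absolute value. From $\|z+w\|_1\le\|z\|_1$ we get $\|w\|_1\le2\|w_I\|_1+2\|z_{I^c}\|_1$. Now use $\|w_I\|_1\le\bar\rho\|w\|_1$.
\end{proof}

\subsection{Theoretical Guarantees}

We make one assumption on the dependence and one on the distribution $\mu$.

\begin{definition}\label{def:conc}
The data \emph{concentrate with effective sample size $m_e>0$, tolerance $\zeta\ge0$, and constant $C_0\ge1$} if
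\begin{equation}\label{eqn:conc}
\Pr\Big(|\mu_mg-\mu g|>\frac18\mu g+\zeta+\frac{\tau}{m_e}\Big)\le C_0e^{-\tau}
\end{equation}
for every $\tau\ge0$ and every $g:\X\to[0,1]$ with Lipschitz constant at most $4p\sqrt{m_e}$.
\end{definition}

The hypothesis of \cite{HSTW} is that $\Pr(|\mu_mg-\mu g|\ge\zeta)\le e^{-\kappa(\zeta,m)}$ for bounded Borel functions $g$. It implies \eqref{eqn:conc} with $m_e=\kappa(\zeta,m)$ and $C_0=1$. Indeed, this is immediate for $\tau\le m_e$, and the event in \eqref{eqn:conc} is empty for $\tau>m_e$. Inequalities of Bernstein type give \eqref{eqn:conc} with $\zeta=0$ (Lemma \ref{lem:bern}).

For integers $1\le s,n\le r$ and numbers $0\le\gamma<1/2$ and $0<T\le1$, define
\begin{gather*}
\Gamma_{s,\gamma}=\Big\{v\in\R^r:\max_{|S|\le s}\|v_S\|_1\ge\gamma\|v\|_1\Big\},\\
\|v\|_{(n)}=\max\{\|v\|_1,\sqrt n\,\|v\|_2\},\qquad\psi_T(y)=\min\{|y|,\,y^2/T\}.
\end{gather*}
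Our assumption on $\mu$ is that, for some $0<D\le T\le1$,
\begin{equation}\label{eqn:pop}
\mu\,\psi_T(h_v)\ge D\qquad\text{for all }v\in\Gamma_{s,\gamma}\text{ with }\|v\|_{(n)}=1 .
\end{equation}
For $T=1$ this is a lower bound on second moments, and for $T$ of order $D$ it is a lower bound on first moments. Corollary \ref{cor:regimes} and Proposition \ref{prop:product} verify it in the main cases.

\begin{theorem}\label{thm:nsp}
Let $C_1=2^{23}$ and $c_1=2^{-19}$. Fix $0<\rho<1$, $0\le\gamma<\bar\rho$, and $k\ge1$. Assume that $\mu$ satisfies \eqref{eqn:pop} and that the clean data satisfy \eqref{eqn:conc} with $\zeta\le c_1D$ and
\begin{equation}\label{eqn:size}
m_e\ \ge\ \mathcal N:=\frac{C_1}{TD}\,\log\frac{eT}{D}\,\log\frac{er}{n}.
\end{equation}
Then the following holds with probability at least $1-3C_0\exp(-c_1Dm_e)$. For every admissible corruption and every $\lambda$ with
\begin{equation}\label{eqn:window}
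\frac{2^{12}}{\bar\rho KDm}\le\lambda\le\frac{\bar\rho-\gamma}{Mk},
\end{equation}
the matrix $[Id_m,\Phi_U]$ has the stable null space property of order $(s,k)$ with weight $\lambda$ and constant $\rho$. If $\gamma=0$, the upper bound on $\lambda$ may be replaced by the condition $Mk\le2^{-13}\bar\rho KDm$.
\end{theorem}

The interval \eqref{eqn:window} is nonempty for $k$ up to a constant multiple of $Dm$, and its left endpoint does not depend on $k$. We have not optimized the constants. The theorem follows from a uniform lower bound on the clean sample.

\begin{proposition}\label{prop:lower}
Let $0<\delta\le T\le1$ and $1\le n\le r$. Assume \eqref{eqn:conc} with $\zeta\le\delta$ and
\begin{equation}\label{eqn:size2}
m_e\ge\frac1{\delta T}\log\frac{eT}\delta\,\log\frac{er}n .
\end{equation}
Then, with probability at least $1-3C_0e^{-\delta m_e}$,
\[
\mu_m\psi_T(h_v)\ge2^{-10}\mu\,\psi_T(h_v)-2^8\delta\qquad\text{for all $v$ with }\|v\|_{(n)}\le1 .
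\]
\end{proposition}

We need two lemmas. The first takes the place of a union bound. Set
\[
\Delta(g)=\max\Big\{0,\ |\mu_mg-\mu g|-\tfrac18\mu g-\zeta\Big\}.
\]

\begin{lemma}\label{lem:pac}
Let $(g_\omega)$ be a jointly measurable family of functions to which \eqref{eqn:conc} applies, and let $\pi$ be a probability measure on the index set. Suppose that neither depends on the data. For each $\tau>0$, with probability at least $1-(1+C_0)e^{-\tau}$,
\[
\int\Delta(g_\omega)\,d\nu(\omega)\le\frac2{m_e}\big(\KL(\nu\|\pi)+\tau\big)\qquad\text{for all probability measures }\nu .
\]
\end{lemma}

\begin{proof}
Integrating \eqref{eqn:conc} gives $\E\exp(m_e\Delta(g_\omega)/2)\le1+C_0$. By Fubini's theorem and Markov's inequality, $\int\exp(m_e\Delta(g_\omega)/2)\,d\pi\le e^\tau$ with the stated probability. The claim follows from the Donsker--Varadhan inequality $\int Y\,d\nu\le\KL(\nu\|\pi)+\log\int e^Yd\pi$.
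\end{proof}

The second lemma approximates $h_v$ at all scales with one entropy budget. Let $\mathcal A$ be the list of the $2r+1$ functions $0$ and $\pm\bx^\alpha/K$, which we call atoms. For a probability vector $Q$ on $\mathcal A$, put $h^Q=\sum_{\phi\in\mathcal A}Q(\phi)\phi$. Let $Q_0$ give mass $1/2$ to the zero atom and mass $1/(4r)$ to each other atom. If $\|v\|_{(n)}\le1$, let $P_v$ give mass $|v^\alpha|$ to $\sign(v^\alpha)\bx^\alpha/K$ and the remaining mass to $0$. Then $h^{P_v}=h_v$, and Jensen's inequality gives
\begin{equation}\label{eqn:H}
\KL(P_v\|Q_0)\le\log\sum_\phi\frac{P_v(\phi)^2}{Q_0(\phi)}\le\log\Big(2+\frac{4r}n\Big)\le H:=2\log\frac{er}n .
\end{equation}
From now on, $t_j=2^{-j}$.

\begin{lemma}\label{lem:descent}
Fix $J\ge1$ and $\eta_1,\dots,\eta_J\in(0,1]$. There are probability spaces $(\Omega_j,\pi_j)$, $1\le j\le J$, and measurable families $(Q_\omega)_{\omega\in\Omega_j}$ of probability vectors on $\mathcal A$ with the following property. For every $v$ with $\|v\|_{(n)}\le1$, there are probability measures $\nu_j$ on $\Omega_j$ and numbers $R_j\ge0$ such that
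\begin{gather}
\mu\big(|h^{Q_\omega}-h_v|>t_j\big)\le\eta_j\quad\text{for $\nu_j$-almost every }\omega,\label{eqn:approx}\\
\KL(\nu_j\|\pi_j)\le j\log3+\sum_{l\le j}R_l\log\frac3{\eta_l},\qquad\qquad\sum_{l\le J}t_l^2R_l\le2H.\label{eqn:budget}
\end{gather}
\end{lemma}

\begin{proof}
A \emph{letter} is either a star or a pair $(\bz,\sigma)\in\X\times\{-1,1\}$. The reference law on letters gives probability $1/3$ to the star. Otherwise it draws $\bz$ from $\mu$ and an independent uniform sign. Let $\Omega_j$ be the set of finite words that end at their $j$-th star. Let $\pi_j$ be the law of independent reference letters, stopped at the $j$-th star. A pair in a word belongs to \emph{stage} $l$ if exactly $l-1$ stars precede it. Starting from $Q_0$, we read the word $\omega$, and each pair $(\bz,\sigma)$ of stage $l$ replaces the current vector $Q$ by
\[
Q'(\phi)=\frac{Q(\phi)\,e^{\sigma t_l\phi(\bz)}}{\sum_{\phi'}Q(\phi')\,e^{\sigma t_l\phi'(\bz)}} .
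\]
The final vector is $Q_\omega$. None of these objects depends on $v$ or on the data.

Given $v$, we generate a random word as follows. During stage $l$, let $Q$ be the current vector and let $E=\{|h^Q-h_v|>t_l\}$. If $\mu(E)\le\eta_l$, we write a star. Otherwise we draw $\bz$ from $\mu$ conditioned on $E$ and write $(\bz,\sigma)$ with $\sigma=\sign(h_v(\bz)-h^Q(\bz))$. In the second case, Hoeffding's lemma and $|\phi|\le1$ give
\begin{align*}
\KL(P_v\|Q)-\KL(P_v\|Q')&=\sigma t_lh_v(\bz)-\log\sum_\phi Q(\phi)e^{\sigma t_l\phi(\bz)}\\
&\ge\sigma t_l\big(h_v(\bz)-h^Q(\bz)\big)-\frac{t_l^2}2\ \ge\ \frac{t_l^2}2 .
\end{align*}
Let $R_l'$ be the number of pairs written in stage $l$. Relative entropy is nonnegative, so \eqref{eqn:H} shows that every stage ends and that $\sum_lt_l^2R_l'\le2H$.

Let $\nu_j$ be the law of the word up to its $j$-th star. The stopping rule gives \eqref{eqn:approx}. Given the previous letters, the density of the next letter with respect to the reference law is $3$ when a star is written, and $3/\mu(E)\le3/\eta_l$ when a pair is written. Hence
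\[
\frac{d\nu_j}{d\pi_j}\le3^j\prod_{l\le j}(3/\eta_l)^{R_l'} .
\]
Taking logarithms and expectations proves \eqref{eqn:budget} with $R_l=\E R'_l$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $J$ be the least positive integer with $t_J^2\le\delta T$. Then $t_J^2\ge\delta T/4$ and $t_J\le T$. For $1\le j\le J$, set
\[
w_j=\psi_T(t_j)=\frac{t_j^2}{\max\{t_j,T\}},\qquad\eta_j=(t_J/t_j)^3,\qquad N_j=8/t_j^2,
\]
and apply Lemma \ref{lem:descent} with these $\eta_j$.

\emph{Step 1: the test functions.} Let $\chi(y)=\min\{1,\max\{0,y\}\}$. For $\omega\in\Omega_j$ and $\pmb\phi=(\phi_1,\dots,\phi_{N_j})\in\mathcal A^{N_j}$, define
\[
F_\omega=\chi\Big(\frac{|h^{Q_\omega}|}{t_j}-5\Big),\qquad G_{\pmb\phi}=\chi\Big(\frac{|\phi_1+\dots+\phi_{N_j}|}{N_jt_j}-2\Big).
\]
The functions $F_\omega$ and $F_\omega G_{\pmb\phi}$ take values in $[0,1]$. Their Lipschitz constants are at most $2p/t_J\le4p/\sqrt{\delta T}\le4p\sqrt{m_e}$. For each $j$, we apply Lemma \ref{lem:pac} to both families, with $\pi=\pi_j\otimes Q_0^{\otimes N_j}$ and $\tau=\delta m_e+j$. The total failure probability is at most
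\[
2(1+C_0)e^{-\delta m_e}\sum_{j\ge1}e^{-j}\le3C_0e^{-\delta m_e}.
\]
The exceptional event does not depend on $v$. We fix a sample outside it.

\emph{Step 2: one level.} Fix $v$ with $\|v\|_{(n)}\le1$ and write $h=h_v$. Let $\E_j$ denote the average over $(\omega,\pmb\phi)\sim\nu_j\otimes P_v^{\otimes N_j}$. By Step 1, \eqref{eqn:H}, and \eqref{eqn:budget}, both $\E_j\Delta(F_\omega)$ and $\E_j\Delta(F_\omega G_{\pmb\phi})$ are at most $2I_j/m_e$, where
\[
I_j=\delta m_e+j(1+\log3)+\sum_{l\le j}R_l\log\frac3{\eta_l}+N_jH .
\]
Let $\bar G=\E_jG_{\pmb\phi}$. At \emph{every} point of $\X$, Chebyshev's inequality shows that the mean of the $N_j$ random atoms is within $t_j$ of $h$ with probability at least $7/8$. Therefore
\begin{equation}\label{eqn:G}
\bar G\le\tfrac18\ \text{ on }\{|h|<t_j\},\qquad\bar G\ge\tfrac78\ \text{ on }\{|h|\ge4t_j\}.
\end{equation}
The first bound gives the pointwise inequality $\mathbf 1_{\{|h|\ge t_j\}}\ge F_\omega(\bar G-\frac18)$, whether or not $h^{Q_\omega}$ is close to $h$. Averaging it over the sample and using the definition of $\Delta$, we obtain
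\begin{align*}
\mu_m(|h|\ge t_j)&\ge\E_j\,\mu_m(F_\omega G_{\pmb\phi})-\tfrac18\E_j\,\mu_mF_\omega\\
&\ge\tfrac78\E_j\,\mu(F_\omega\bar G)-\tfrac9{64}\E_j\,\mu F_\omega-\tfrac98\big(\zeta+2I_j/m_e\big).
\end{align*}
By \eqref{eqn:approx}, we have $|h^{Q_\omega}-h|\le t_j$ outside a set of $\mu$-measure at most $\eta_j$. Outside that set, $F_\omega>0$ implies $|h|>4t_j$, and $|h|\ge8t_j$ implies $F_\omega=1$. With the second bound in \eqref{eqn:G}, this yields
\[
\mu(F_\omega\bar G)\ge\tfrac78(\mu F_\omega-\eta_j),\qquad\mu F_\omega\ge\mu(|h|\ge8t_j)-\eta_j .
\]
Since $\frac{49}{64}-\frac9{64}=\frac58$, we conclude that
\begin{equation}\label{eqn:level}
\mu_m(|h|\ge t_j)\ge\tfrac58\,\mu(|h|\ge8t_j)-2\eta_j-2\zeta-3I_j/m_e .
\end{equation}

\emph{Step 3: the total cost.} We have $w_{j+1}\le w_j/2$ and $w_j\le2^{-j}$, so $\sum_jw_j\le1$ and $\sum_jjw_j\le2$. Also,
\begin{equation}\label{eqn:eta}
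\sum_jw_j\eta_j\le\frac{t_J^2}T\sum_j\frac{t_J}{t_j}\le2\delta .
\end{equation}
Put $L=\log(eT/t_J)$, so that $L\le2\log(eT/\delta)$. The function $y\mapsto y^{-1}\log(ey/t_J)$ decreases on $[t_J,\infty)$. Hence
\[
\frac{w_l}{t_l^2}\log\frac3{\eta_l}\le\frac{3\log(et_l/t_J)}{\max\{t_l,T\}}\le\frac{3L}T .
\]
By \eqref{eqn:budget},
\[
\sum_jw_j\sum_{l\le j}R_l\log\frac3{\eta_l}\le2\sum_lw_lR_l\log\frac3{\eta_l}\le\frac{6L}T\sum_lt_l^2R_l\le\frac{12HL}T .
\]
At most $1+\log_2(T/t_J)$ levels have $t_j\le T$, and the sum of $1/t_j$ over the other levels is at most $2/T$. Thus
\[
\sum_jw_jN_jH=8H\sum_j\frac1{\max\{t_j,T\}}\le\frac{8H}T\Big(3+\log_2\frac T{t_J}\Big)\le\frac{24HL}T .
\]
By \eqref{eqn:size2}, we have $HL/T\le4\delta m_e$ and $1\le\delta m_e$. Altogether,
\begin{equation}\label{eqn:cost}
\sum_jw_jI_j\le\delta m_e+5+36HL/T\le150\,\delta m_e .
\end{equation}

\emph{Step 4: summing the levels.} For $|y|\le1$,
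\[
\sum_jw_j\mathbf 1_{\{|y|\ge t_j\}}\le2\psi_T(y),\qquad\sum_jw_j\mathbf 1_{\{|y|\ge8t_j\}}\ge\frac{\psi_T(y)-64\delta}{256}.
\]
The first inequality follows from $w_{j+1}\le w_j/2$. For the second, if $|y|<8t_J$, then $\psi_T(y)\le64\delta$. Otherwise $8t_j\le|y|<16t_j$ for some $j\le J$, and then $\psi_T(y)\le256w_j$. We multiply \eqref{eqn:level} by $w_j$ and sum over $j$. With \eqref{eqn:eta}, \eqref{eqn:cost}, and $\zeta\le\delta$, this gives
\[
2\mu_m\psi_T(h)\ge\frac5{2048}\big(\mu\,\psi_T(h)-64\delta\big)-4\delta-2\delta-450\delta,
\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nsp}]
Take $\delta=c_1D$. Since $\log(eT/\delta)\le16\log(eT/D)$, condition \eqref{eqn:size} implies \eqref{eqn:size2}. We work on the event of Proposition \ref{prop:lower}. Every $v\in\Gamma_{s,\gamma}$ with $\|v\|_{(n)}=1$ satisfies $\mu_m|h_v|\ge\mu_m\psi_T(h_v)\ge2^{-11}D$. By homogeneity,
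\[
\|\Phi_Xv\|_1\ge A\|v\|_1\quad\text{for all }v\in\Gamma_{s,\gamma},\qquad\text{where }A=2^{-11}KDm .
\]
Under either form of the hypothesis, we have $\lambda\bar\rho A\ge2$ and $Mk\le\bar\rho A/4$.

Fix an admissible corruption, a vector $v$, and sets $S,W$ as in Definition \ref{def:nsp}. Then $\|(\Phi_Uv)_W\|_1\le Mk\|v\|_1$. If $v\notin\Gamma_{s,\gamma}$, the left side of \eqref{eqn:nsp} is at most $(\gamma+\lambda Mk)\|v\|_1\le\bar\rho\|v\|_1$. This case does not occur when $\gamma=0$.

If $v\in\Gamma_{s,\gamma}$, discarding the corrupted rows gives $\|\Phi_Uv\|_1\ge(A-Kk)\|v\|_1\ge\frac78A\|v\|_1$. The left side of \eqref{eqn:nsp} is then at most
\[
(1+\lambda Mk)\|v\|_1\le\tfrac34\lambda\bar\rho A\|v\|_1\le\bar\rho\lambda\|\Phi_Uv\|_1 .\qedhere
\]
\end{proof}

\begin{remark}
\begin{itemize}
\item Each of the two approximations costs one factor $L$ in Step 3. The function $F_\omega$ pays for its small error probability, but not for the number of levels. The function $G_{\pmb\phi}$ pays for the number of levels, but has constant error probability. These costs are added. A single Maurey approximation doing both jobs would pay their product.
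\item The proof uses only that the atoms are bounded by $1$ and are $p$-Lipschitz. It therefore applies to sub-dictionaries and to other bounded dictionaries. If \eqref{eqn:conc} holds for all Borel $g:\X\to[0,1]$, no Lipschitz condition is needed.
\item If $B_\X$ is known, the observed inputs can be clipped to $\X$ first. The theorem then holds with $M=K$ for corruptions of any size.
\end{itemize}
\end{remark}

Since $\sigma_k(\mathbf e)\le\|\pmb\varepsilon\|_1$, Proposition \ref{prop:cs} turns Theorem \ref{thm:nsp} into a recovery guarantee.

\begin{theorem}\label{thm:rec}
Under the assumptions of Theorem \ref{thm:nsp}, and on the same event, the following statements hold for all $f$, all noise vectors, and all admissible corruptions.
\begin{itemize}
\item[(a)] If $f$ has at most $s$ monomials and $\pmb\varepsilon=0$, then $(\mathbf c,\mathbf e)$ is the unique solution of \eqref{eqn:lp}. The support of $\mathbf e$ identifies the outliers with $f(\mathbf u^{(i)})\ne f(\bx^{(i)})$.
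\item[(b)] If $\lambda$ is the left endpoint of \eqref{eqn:window}, then every solution of \eqref{eqn:lp} satisfies
\[
\|\mathbf c-\mathbf c^\#\|_1\le\frac{2(1+\rho)}{1-\rho}\Big(\sigma_s(\mathbf c)+\frac{2^{12}}{\bar\rho KD}\cdot\frac{\|\pmb\varepsilon\|_1}m\Big).
\]
\end{itemize}
\end{theorem}

We now derive the table in the introduction. Here $\lesssim$ hides constants that depend only on $\rho$, $\gamma$, and $M/K$.

\begin{corollary}\label{cor:regimes}
Theorems \ref{thm:nsp} and \ref{thm:rec} apply in each of the following cases, where $a,q\in(0,1]$.
\begin{itemize}
\item[(a)] \emph{Second moments.} If $\mu h_v^2\ge a\|v\|_{(n)}^2/s$ on $\Gamma_{s,\gamma}$, then one may take
\[
D=\frac as,\qquad\mathcal N=C_1\frac sa\log\frac{es}a\log\frac{er}n,\qquad k\lesssim\frac{am}s .
\]
\item[(b)] \emph{Small-ball condition.} If $\mu\big(|h_v|\ge a\|v\|_{(n)}/\sqrt s\big)\ge q$ on $\Gamma_{s,\gamma}$, then one may take
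\[
D=\frac{qa}{\sqrt s},\qquad\mathcal N=C_1\frac s{qa^2}\log\frac eq\log\frac{er}n,\qquad k\lesssim\frac{qam}{\sqrt s}.
\]
\item[(c)] \emph{Non-degeneracy.} If $D_0:=\min_{\|v\|_1=1}\mu|h_v|>0$, then one may take $s=r$, $\lambda=1$, and
\[
D=D_0/2,\qquad\mathcal N=4C_1D_0^{-2}\log(er),\qquad1\le k\lesssim D_0m .
\]
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $T=1$ and note that $\psi_1(y)=y^2$ on $[-1,1]$. For (b), take $T=a/\sqrt s$ and note that $\psi_T(y)\ge T$ when $|y|\ge T$. For (c), take $\gamma=0$, $n=1$, and $T=D_0/2$, and use $\psi_T(y)\ge|y|-T/4$. The weight $\lambda=1$ is allowed because $1\le Mk\le2^{-13}\bar\rho KDm$.
\end{proof}

\begin{remark}
\begin{itemize}
\item For $\gamma>0$, we have $\|v\|_{(s)}\le\sqrt s\|v\|_2/\gamma$ on $\Gamma_{s,\gamma}$. Thus the eigenvalue bound $\mu h_v^2\ge a_0\|v\|_2^2$ gives (a) with $n=s$ and $a=a_0\gamma^2$. Likewise, the usual small-ball condition $\mu(|h_v|\ge a_0\|v\|_2)\ge q$ gives (b) with $n=s$ and $a=a_0\gamma$.
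\item Part (c) has the same conclusion as \cite[Theorem 3.4]{HSTW}, whose constant is $KD_0$. To compare the sample sizes, let $K=1$ and $\kappa(\zeta,m)\asymp m\zeta^2$, as in the Markov chain example of \cite{HSTW}. That theorem requires $\kappa(\zeta,m)\ge3r\log(1/\zeta)$ for some $\zeta\le D_0/4$, and hence $m\gtrsim D_0^{-2}r$. By Theorem \ref{thm:markov} below, $m\gtrsim D_0^{-2}\log(er)$ is enough.
\item The constant $D_0$ is positive exactly when no nonzero polynomial of degree at most $p$ vanishes $\mu$-almost everywhere. For $d\ge2$, this is stronger than the infinite support asked for in \cite{HSTW}, as a measure on a line shows. The stronger condition is the one their argument needs.
\end{itemize}
\end{remark}

Monomials are not orthogonal, so we should check that the constants in (b) can be independent of $d$ for every degree. This holds for product measures once the inputs are multiplied by a small constant. Such a rescaling does not change the support of $\mathbf c$.

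\begin{proposition}\label{prop:product}
Let $\mu=\mu_1^{\otimes d}$, where the support of $\mu_1$ has at least $p+1$ points. Let $0<\gamma<1/2$ and $B_\X\le\gamma/(8p)$. Then the hypothesis of Corollary \ref{cor:regimes}(b) holds with $n=1$ and with $a,q$ depending only on $p$, $\gamma$, and $\mu_1$. In particular, $m_e$ of order $s\log(er)$ suffices, with order $m/\sqrt s$ outliers.
\end{proposition}

\begin{proof}
Here $K=1$. Write $B=B_\X$. Let $H_0,\dots,H_p$ be the monic orthogonal polynomials of $\mu_1$, and put $H_\alpha=\prod_lH_{\alpha_l}(x_l)$. In the recurrence $xH_l=H_{l+1}+a_lH_l+b_lH_{l-1}$, we have $|a_l|\le B$. We also have $b_l=\|H_l\|_{L^2}^2/\|H_{l-1}\|_{L^2}^2\le B^2$, since $H_l$ has the least norm among monic polynomials of degree $l$. It follows that the coefficients of $\bx^\alpha-H_\alpha$ in the product basis have $\ell_1$-norm at most $(1+B+B^2)^p-1\le\gamma/2$.

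Let $v\in\Gamma_{s,\gamma}$ with $\|v\|_1=1$, and write $h_v=\sum\tilde v^\alpha H_\alpha$. Then $\|\tilde v-v\|_1\le\gamma/2$, so $\|\tilde v_S\|_1\ge\gamma/2$ for some $S$ with $|S|\le s$. With $\vartheta=\min_{0\le l\le p}\|H_l\|_{L^2}\in(0,1]$, we get
\[
\|h_v\|_{L^2}\ge\vartheta^p\|\tilde v\|_2\ge\frac{\vartheta^p\gamma}{2\sqrt s}.
\]

Next we bound the fourth moment by Bonami's induction (see \cite[Chapter 9]{OD}). Let $\bar H_l=H_l/\|H_l\|_{L^2}$ and $\Lambda=\max_{l\le p}\|\bar H_l\|_{L^4}$. Write a polynomial of degree at most $p$ as $g=g_0+Y$, where $Y=\sum_{l=1}^p\bar H_l(x_d)g_l$ and no $g_l$ depends on $x_d$. Then $\mu(g_0^3Y)=0$ and $4g_0Y^3\le2g_0^2Y^2+2Y^4$, so $\mu g^4\le\mu g_0^4+8\mu(g_0^2Y^2)+3\mu Y^4$. Consequently,
\[
\|g\|_{L^4}^2\le\|g_0\|_{L^4}^2+4\|Y\|_{L^4}^2\le\|g_0\|_{L^4}^2+4p\Lambda^2\sum_{l=1}^p\|g_l\|_{L^4}^2 .
\]
Each $H_\alpha$ involves at most $p$ variables, so iterating over the coordinates gives $\|g\|_{L^4}^2\le(4p\Lambda^2)^p\|g\|_{L^2}^2$. The Paley--Zygmund inequality now gives the claim with $a=\vartheta^p\gamma/4$ and $q=\frac9{16}(4p\Lambda^2)^{-2p}$.
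\end{proof}

\section{Recovery Results for Several Classes of Data}

We now treat the four classes of data considered in \cite{HSTW}. Throughout this section, the clean data are stationary with marginal law $\mu$, conditions \eqref{eqn:pop} and \eqref{eqn:window} hold, and $\mathcal N$ is given by \eqref{eqn:size}. Each class satisfies a Bernstein inequality of the form
\begin{equation}\label{eqn:bern}
\Pr\big(|\mu_mg-\mu g|>\xi\big)\le C_0\exp\Big(-\frac{m'\xi^2}{\Var_\mu g+\xi}\Big),\qquad\xi>0,
\end{equation}
for functions $g:\X\to[0,1]$. The theorems below follow by combining it with the next lemma.

\begin{lemma}\label{lem:bern}
If $g$ satisfies \eqref{eqn:bern} with $C_0\ge1$, then it satisfies \eqref{eqn:conc} with $\zeta=0$ and $m_e=m'/9$.
\end{lemma}

\begin{proof}
For $\tau>0$, take $\xi=\frac18\mu g+\tau/m_e$. Then $\Var_\mu g\le\mu g\le8\xi$, so $m'\xi^2/(\Var_\mu g+\xi)\ge m'\xi/9\ge\tau$.
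\end{proof}

\subsection{Independent and Identically Distributed Data}

The classical Bernstein inequality gives \eqref{eqn:bern} with $C_0=2$ and $m'=m/2$.

\begin{theorem}
For i.i.d.\ data, the conclusions of Theorems \ref{thm:nsp} and \ref{thm:rec} hold with $C_0=2$ whenever $m_e:=m/18\ge\mathcal N$.
\end{theorem}

\subsection{Exponentially Strongly $\alpha$-mixing Data}

Suppose that $|\Pr(E\cap E')-\Pr(E)\Pr(E')|\le\bar\alpha\exp(-b\ell^\beta)$ whenever $E$ is determined by the data up to some time $i$ and $E'$ by the data from time $i+\ell$ on. Set
\[
m_\alpha=\Big\lfloor m\big/\big\lceil(8m/b)^{1/(\beta+1)}\big\rceil\Big\rfloor .
\]
If $m_\alpha\ge2$, then \cite[Theorem 4.3]{MM} gives \eqref{eqn:bern} for all Borel $g$, with $C_0=2(1+4e^{-2}\bar\alpha)$ and $m'=m_\alpha/2$.

\begin{theorem}
For such data, the conclusions of Theorems \ref{thm:nsp} and \ref{thm:rec} hold with this $C_0$ whenever $m_e:=m_\alpha/18\ge\mathcal N$. It is enough that $m\ge C(b,\beta)\,\mathcal N^{1+1/\beta}$.
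\end{theorem}

\subsection{Geometrically (time-reversed) $\mathcal C$-mixing Data}

Suppose that
\[
\big|\operatorname{Cov}\big(Y,g(\bx^{(i)})\big)\big|\le\bar c\,e^{-b\ell^\beta}\,\E|Y|\,\big(\|g\|_\infty+\operatorname{Lip}(g)\big)
\]
for all Lipschitz $g$ and all integrable $Y$ determined by the data up to time $i-\ell$. In the time-reversed version, $Y$ is instead determined by the data from time $i+\ell$ on. This class contains deterministic chaotic systems that are not $\alpha$-mixing \cite{HS}. By \cite[Theorem 3.1]{HS}, inequality \eqref{eqn:bern} holds with $C_0=4$ and $m'=m/(8(\log m)^{2/\beta})$, provided that
\[
m\ge\max\{3,\,e^{3/b},\,4(\log m)^{2/\beta}\}\qquad\text{and}\qquad m^2\ge808\,\bar c\,(3\operatorname{Lip}(g)+1).
\]
Definition \ref{def:conc} involves only functions with $\operatorname{Lip}(g)\le4p\sqrt{m_e}\le 4p\sqrt m$, so we obtain the following.

\begin{theorem}
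For such data, assume $m\ge\max\{3,e^{3/b}\}$ and $m^2\ge808\,\bar c\,(12p\sqrt m+1)$. Then the conclusions of Theorems \ref{thm:nsp} and \ref{thm:rec} hold with $C_0=4$ whenever $m_e:=m/(72(\log m)^{2/\beta})\ge\mathcal N$.
\end{theorem}

\subsection{Markov Chains}

Let $\mathsf P$ be the transition operator of a stationary chain, which need not be reversible. Let $1-\gamma_*$ be its norm on the mean-zero functions in $L^2(\mu)$. If $\gamma_*>0$, then \cite[Theorem 1.1]{JSF} gives \eqref{eqn:bern} for all Borel $g$, with $C_0=2$ and $m'=\gamma_*m/10$. A uniformly ergodic chain satisfies $\mathsf P^{k_0}(\bx,\cdot)\ge\lambda_0\varrho$ for all $\bx$, for some $k_0\ge1$, $0<\lambda_0<1$, and probability measure $\varrho$.

\begin{theorem}\label{thm:markov}
The conclusions of Theorems \ref{thm:nsp} and \ref{thm:rec} hold with $C_0=2$ whenever $m_e:=\gamma_*m/90\ge\mathcal N$. For a uniformly ergodic chain, they hold with $C_0=2k_0$ whenever $m_e:=\lambda_0\lfloor m/k_0\rfloor/180\ge\mathcal N$.
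\end{theorem}

\begin{proof}
Only the second statement remains to be shown. Write $\mathsf P^{k_0}=\lambda_0\varrho+(1-\lambda_0)\mathsf R$ with a Markov kernel $\mathsf R$. By stationarity, $(1-\lambda_0)\mu\mathsf R\le\mu$. If $\mu g=0$, then
\[
\mu\big((\mathsf P^{k_0}g)^2\big)=(1-\lambda_0)^2\Var_\mu(\mathsf Rg)\le(1-\lambda_0)^2\mu\mathsf R(g^2)\le(1-\lambda_0)\,\mu g^2 .
\]
So $\mathsf P^{k_0}$ has gap at least $\lambda_0/2$. The measure $\mu_m$ is a convex combination of the empirical measures of the $k_0$ residue classes modulo $k_0$. A union bound over these classes gives \eqref{eqn:bern} with $C_0=2k_0$ and $m'=\lambda_0\lfloor m/k_0\rfloor/20$.
\end{proof}

\section{Optimality Results}

In this section, we show that parts (a) and (b) of Corollary \ref{cor:regimes} are sharp up to constants. We then show that the restricted isometry property can fail at these sample sizes.

\subsection{Sample Size and Number of Outliers}

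Let $p=1$, $r=2^\ell$, and $d=r-1$. Let $\bx$ list the values of the nontrivial characters of $\mathbb F_2^\ell$ at a uniform random point. Then $\mu h_v^2=\|v\|_2^2$, so Corollary \ref{cor:regimes}(a) applies with $n=s$. The rows of $\Phi_X$ are random rows of a Hadamard matrix. Part (a) below is a direct consequence of \cite{BLLMR}.

\begin{proposition}\label{prop:walsh}
Consider i.i.d.\ data of this form, with $s=2^j$, $1\le j\le\ell$, and $B_\Theta=2$.
\begin{itemize}
\item[(a)] There is $c_2>0$ with the following property. If $\min\{j,\ell-j\}\ge12\log_2\ell$ and $m\le c_2\,s\log_2s\,\log_2(r/s)$, then $\ker\Phi_X$ contains a nonzero $s$-sparse vector with probability $1-o(1)$ as $r\to\infty$.
\item[(b)] If $k\ge20m/s$, then for every estimator there are an $s$-sparse $f$ and an admissible corruption for which exact recovery fails with probability at least $0.45$, even when $\pmb\varepsilon=0$.
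\end{itemize}
\end{proposition}

\begin{proof}
(a) By \cite[Theorem 3.1]{BLLMR}, for a suitable $c_2$ the conclusion holds when each row of the Hadamard matrix is kept independently with probability at most $2c_2sj(\ell-j)/r$. By monotonicity, we may take $m=\lfloor c_2sj(\ell-j)\rfloor$. An i.i.d.\ sample whose size is Poisson with mean $2m$ contains each row independently with probability $1-e^{-2m/r}\le2m/r$. Its size is at least $m$ with probability $1-o(1)$.

(b) Let $V$ and $V'$ be distinct cosets of a subspace of codimension $j$. Their indicator functions $f$ and $f'$ are $s$-sparse in the characters. Let $\iota$ exchange $V$ and $V'$ by a translation and fix all other points. Then $\iota$ preserves $\mu$, and $f=f'\circ\iota$. Applying $\iota$ to the inputs of a sample from $f$ therefore produces data with the law of a clean sample from $f'$. The expected number of altered inputs is $2m/s$, so this corruption is admissible with probability at least $0.9$. When it is not, we leave the data unchanged. The probabilities of success for $f$ with this corruption and for $f'$ without corruption add up to at most $1.1$.
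\end{proof}

Repeating every sample the same number of times changes neither $\mu_m$ nor $\ker\Phi_X$. Hence part (a) also gives a lower bound on $m_e$ when $m/m_e$ is arbitrarily large.

For Corollary \ref{cor:regimes}(b), note that \eqref{eqn:nsp} implies the null space property of order $s$ for $\Phi$ itself. For any matrix, this requires order $s\log(er/s)$ distinct rows \cite[Theorem 10.11]{FR}. The number of outliers and both ends of \eqref{eqn:window} are also constrained for every data set.

\begin{proposition}\label{prop:window}
Let $s\le d$, $1\le k\le m$, and $B_\Theta\ge2B_\X$. Fix any clean inputs in $\X$, and suppose that $[Id_m,\Phi_U]$ satisfies Definition \ref{def:nsp} for every admissible corruption. Then
\[
k<\frac m{\sqrt s}\qquad\text{and}\qquad\lambda>\frac{\sqrt s}{B_\X m}.
\]
If $m<d$, then also $\lambda<1/(B_\X k)$.
\end{proposition}

\begin{proof}
Since $\bar\rho<1/2$, every $v\ne0$ satisfies
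\begin{equation}\label{eqn:strict}
\|v_S\|_1+\lambda\|(\Phi_Uv)_W\|_1<\|v_{S^c}\|_1+\lambda\|(\Phi_Uv)_{W^c}\|_1 .
\end{equation}
We use vectors supported on the linear monomials and regard them as elements of $\R^d$. Fix a set $S$ of $s$ such monomials. Averaging over random signs gives a sign vector $v$ supported on $S$ with $\|\Phi_Xv\|_1\le B_\X m\sqrt s$. With no corruption and $W=\emptyset$, inequality \eqref{eqn:strict} gives $s<\lambda B_\X m\sqrt s$. If we move the inputs in a set $W$ of size $k$ to the point $B_\X v$, it gives $kB_\X s<B_\X m\sqrt s$.

If $m<d$, choose $v$ with $\Phi_Xv=0$ and $\|v\|_1=1$, and move the inputs in $W$ to $B_\X\sign(v)$. With $S=\emptyset$, inequality \eqref{eqn:strict} gives $\lambda kB_\X<1$.
\end{proof}

In particular, the unweighted program cannot have a uniform guarantee when $m<d$ and $k\ge1/B_\X$. This is why the weight appears in Theorem \ref{thm:nsp}.

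\subsection{Failure of the Restricted Isometry Property}

The restricted isometry property of order $s$ for $\Phi_X/\sqrt m$ requires in particular that $\frac1m\|\Phi_Xv\|_2^2\le2\|v\|_2^2$ for all $s$-sparse $v$. The next construction plants a hidden sparse direction at many scales. Its analysis uses an overlap computation of the kind found in statistical query lower bounds \cite{FGRVX}.

\begin{theorem}\label{thm:norip}
Let $p=1$, let $s\ge256$ and $b\ge s^2$ be integers, and set $d=sb$, $\beta=\log(2b)$, and $J=\lfloor\frac18\log_2s\rfloor$. For every $m\ge s\beta$, there is an exchangeable sequence $\bx^{(1)},\dots,\bx^{(m)}$ whose marginal law $\mu$ is uniform on $\{-1,1\}^d$ and which has the following properties.
\begin{itemize}
\item[(a)] Inequality \eqref{eqn:bern} holds for every $g$ with values in $[0,1]$, with $C_0=6$ and $m'=m/30$.
\item[(b)] With probability at least $1-3/(J\beta)$, some nonzero $s$-sparse vector $v$ satisfies
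\[
\frac1m\|\Phi_Xv\|_2^2\ge\frac{sJ^2\beta}{16m}\,\|v\|_2^2 .
\]
\end{itemize}
\end{theorem}

Since $\beta\asymp\log r$, these data need $m\gtrsim s\log^2s\,\log r$ for the restricted isometry property. On the other hand, $\mu h_v^2=\|v\|_2^2$ and $\mu h_v^4\le3\|v\|_2^4$, so Corollary \ref{cor:regimes}(b) applies with $n=s$. The same data therefore have the null space property once $m\gtrsim s\log(r/s)$.

\begin{proof}
Split $\bx$ into $s$ blocks $\bx_1,\dots,\bx_s$ of length $b$. Let $Z_1,\dots,Z_s$ be independent and uniform among the $2b$ signed coordinate vectors of $\R^b$. Then $Z=(Z_1,\dots,Z_s)\in\R^d$ is $s$-sparse. For $1\le j\le J$, define
\[
\frac{d\nu_{Z,j}}{d\mu}(\bx)=\prod_{l=1}^s\big(1+t_j\langle Z_l,\bx_l\rangle\big),\qquad q_j=\frac{J\beta}{mt_j^2}.
\]
Since $m\ge s\beta$ and $s\ge2^{8J}$, we have
\begin{equation}\label{eqn:q}
\sum_j\sqrt{q_j}\le2\sqrt J\,2^{-3J}<1 .
\end{equation}
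Hence $\mu_Z=(1-\sum_jq_j)\mu+\sum_jq_j\nu_{Z,j}$ is a probability measure. Given $Z$, draw the samples independently from $\mu_Z$. The $Z_l$ are independent and symmetric, so $\E\mu_Z=\mu$.

(a) Fix $g$ and $\tau\ge1$, and put $V=\Var_\mu g$. We first show that
\begin{equation}\label{eqn:hidden}
\Pr\Big(|\mu_Zg-\mu g|>\sqrt{V\tau/m}+6\tau/m\Big)\le2e^{-\tau}.
\end{equation}
Let $E$ be any event determined by $Z$ with $\Pr(E)\ge e^{-\tau}$, and set $\bar\nu_j=\E[\nu_{Z,j}\mid E]$. Let $Z'$ and $Z''$ be independent copies of $Z$ conditioned on $E$, and let $N=\#\{l:Z'_l=Z''_l\}$. Removing the conditioning on $Z'$ costs a factor of at most $e^\tau$, so
\[
\E e^{\beta N/2}\le e^\tau\big(1+(2b)^{-1/2}\big)^s\le e^{2\tau}.
\]
Since $2t_j^2/\beta\le1$, Jensen's inequality gives
\[
\mu\Big[\Big(\frac{d\bar\nu_j}{d\mu}\Big)^2\Big]=\E\prod_{l=1}^s\big(1+t_j^2\langle Z'_l,Z''_l\rangle\big)\le\E e^{t_j^2N}\le e^{y_j},\qquad y_j:=\frac{4\tau t_j^2}\beta .
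\]
By the Cauchy--Schwarz inequality and $e^y-1\le ye^y$,
\[
|\bar\nu_jg-\mu g|\le\min\big\{1,\sqrt{Vy_je^{y_j}}\big\}.
\]
Note that $q_jy_j=4J\tau/m$. Every level with $y_j\ge J$ has $q_j\le4\tau/m$. The $q_j$ form a geometric sequence of ratio $4$, so their sum over these levels is at most $6\tau/m$. For the other levels, \eqref{eqn:q} gives
\[
\sum_{j:\,y_j<J}q_j\sqrt{Vy_je^{y_j}}\le\sqrt{\frac{4Je^JV\tau}m}\sum_j\sqrt{q_j}\le4Je^{J/2}2^{-3J}\sqrt{\frac{V\tau}m}\le\sqrt{\frac{V\tau}m}.
\]
Thus $|\E[\mu_Zg\mid E]-\mu g|\le\sqrt{V\tau/m}+6\tau/m$. It follows that neither of the two one-sided events in \eqref{eqn:hidden} can have probability $e^{-\tau}$ or more. This proves \eqref{eqn:hidden}.

Now apply \eqref{eqn:hidden} to $(g-\mu g)^2$, which takes values in $[0,1]$, has mean $V$, and has variance at most $V$. This gives $\Var_{\mu_Z}g\le2V+7\tau/m$ outside an event of probability $2e^{-\tau}$. Given $Z$, the classical Bernstein inequality yields
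\[
|\mu_mg-\mu_Zg|\le\sqrt{2\tau\Var_{\mu_Z}(g)/m}+\tau/m
\]
outside an event of probability $2e^{-\tau}$. Combining the three estimates, we get
\[
\Pr\Big(|\mu_mg-\mu g|>3\sqrt{V\tau/m}+11\tau/m\Big)\le6e^{-\tau}.
\]
This bound is trivial for $0<\tau<1$, so it holds for all $\tau>0$. For $\tau=m\xi^2/(30(V+\xi))$, the threshold is at most $(3/\sqrt{30}+11/30)\xi<\xi$. This proves (a).

(b) Under $\nu_{Z,j}$, the variable $\langle Z,\bx\rangle$ is a sum of $s$ independent signs with mean $t_j$. By Chebyshev's inequality, it is at least $st_j/2$ with probability at least $1-4/(st_j^2)\ge1/2$. Label each sample by the mixture component from which it was drawn. Let $Y_j$ count the samples with label $j$ and $\langle Z,\bx^{(i)}\rangle\ge st_j/2$. Given $Z$, this count is binomial with mean at least $mq_j/2$. Hence
\[
\sum_j\Pr\Big(Y_j<\frac{mq_j}4\Big)\le\sum_j\frac8{mq_j}\le\frac3{J\beta}.
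\]
Outside these events,
\[
\sum_{i=1}^m\langle Z,\bx^{(i)}\rangle^2\ge\sum_{j=1}^J\frac{mq_j}4\cdot\frac{s^2t_j^2}4=\frac{s^2J^2\beta}{16}.
\]
Take $v=Z$ with zero constant term, so that $\|v\|_2^2=s$.
\end{proof}

\section{Conclusion}

A scalar concentration inequality is enough to recover sparse polynomials from undersampled data with corrupted inputs. Measured by the effective sample size, dependent data are as good as independent data for the null space property, although they are worse for the restricted isometry property. Some questions remain. Our numerical constants are large, and the dependence on the degree in Proposition \ref{prop:product} has not been optimized. The lower bounds concern $m_e$, so they do not show that the conversion from $m$ to $m_e$ in Section 4 is sharp for each mixing class. Finally, the limit of order $m/s$ on the number of outliers applies to all estimators, whereas the limit $m/\sqrt s$ is proved only for the program \eqref{eqn:lp}. Other estimators may tolerate more outliers under a small-ball condition.

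\end{document}
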